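# Optimal Local and Remote Controllers with Dependent Disturbances and Unreliable Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asghari, Ouyang and Nayyar found optimal strategies for a remote controller and $N$ local controllers joined by packet-dropping uplinks, assuming that the plants have independent disturbances. We remove this assumption and also allow an arbitrary directed network. Our problem is linear-quadratic, with a finite horizon, perfect local state measurements and freely designed real-valued packets. Disturbances and link states are independent over time and of each other, link states are known to all controllers, and every physical coupling is backed by reliable communication with delay at most one step.

For every joint disturbance law with finite second moments, we obtain the optimal strategies from an operator Riccati recursion. Linear strategies are optimal for all systems and costs exactly when the law has linear conditional expectations. For such laws and the original star network, the solution needs the centralized Riccati recursion and one further matrix recursion for each connected set in the dependency graph of the disturbances. Independent disturbances give back the $N$ known recursions, and a Gauss–Markov chain needs $N(N+1)/2$. For the star network with general Gaussian disturbances, computing the optimal gains is #P-hard, but there is a polynomial-time approximation scheme when the covariances have bounded condition number.

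## I. Introduction

Plants that share a communication network often share an environment as well. Vehicles in a formation meet the same wind, and rooms in a building face the same weather. A packet from one plant then says something about the others, and a controller can use it to make up for packets that were lost.

Control over lossy links with a single controller is treated in [2], [3]. For several controllers, Asghari, Ouyang and Nayyar [1] solved a star network with unreliable uplinks and perfect downlinks. Their strategies apply the centralized gain to a common estimate and add a local correction, computed from one Riccati recursion per plant. Later work gave an elementary proof [4] and treated infinite horizons [5], [6] and multiplicative noise [7]. The multi-plant results among these all assume that different plants have independent disturbances. The conclusion of [1] also proposes unreliable acyclic networks as a further problem.

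Decentralized problems can have nonlinear optimal strategies [8], although partial nestedness excludes this in the Gaussian case [9]. Lamperski and Lessard [10] solved partially nested state-feedback problems on general graphs with fixed delays. Matni, Lamperski and Doyle [11] treated two players with random, acknowledged delays. Both papers use independent disturbances, and [10, Sec. VI] notes that its method fails under correlation. For *fixed* information patterns, correlated disturbances can be handled within the class of linear controllers [12]–[14], notably by vectorization, and the controller order may become quadratic in the state dimension [15].

We treat dependent disturbances and random networks together, and we optimize over all measurable packets and control strategies.

### Contributions of the Paper

All results concern the finite-horizon model of Section II under Assumptions (A1)–(A3), which are the assumptions listed in the abstract.

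1. We find the optimal strategies for any joint law of the plants' disturbances and any directed network (Theorem 1). With independent disturbances, this solves the acyclic-network problem proposed in [1] for commonly known link states, and it covers networks with cycles too.
2. We determine exactly which laws make linear strategies optimal for all systems and costs (Theorem 2). For these laws, if the process noise has a constant covariance, the memory and packet length are independent of the horizon.
3. For these laws and the network of [1], we give the solution in explicit matrix form (Theorem 3). The main results of [1], its Theorems 2 and 3, are the case of a dependency graph without edges.
4. In the same setting, we give an exact algorithm that is polynomial in the number of connected sets of the dependency graph, an approximation scheme for well-conditioned covariances, and a #P-hardness result (Theorem 4).

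Several tools are borrowed. The passage from states to disturbances follows [9], [10], the packet design viewpoint follows [3], and vectorization follows [12], [13]. We also use Hoeffding's projection [16], jump-linear dynamic programming [17], and the projection approach to quadratic teams [4], [18], [19].

### A. Notation

Subscripts denote time and superscripts denote nodes. We write $\mathcal N=\{1,\dots,N\}$, $\overline{\mathcal N}=\{0,\dots,N\}$ and $\xi^S=(\xi^m)_{m\in S}$. The operator $\operatorname{vec}$ stacks vectors, or the columns of a matrix. Products of Boolean matrices are Boolean, and $M(n)=\{m:M^{nm}=1\}$. For random vectors, $\langle x,y\rangle=\mathbb E[x^\top y]$. PSD means symmetric positive semi-definite.

For $R$ with blocks $R^{XX},R^{XU},R^{UX},R^{UU}$, define

$$
\begin{aligned}
\Psi(P,A,B,R)&=-(R^{UU}+B^*PB)^\dagger(R^{UX}+B^*PA),\\
\Omega(P,A,B,R)&=R^{XX}+A^*PA+(R^{XU}+A^*PB)\,\Psi(P,A,B,R),
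\end{aligned}
$$

where $*$ is the adjoint and $\dagger$ the pseudo-inverse. Let $P$ and $R$ be PSD matrices, or bounded PSD operators with $R^{UU}$ boundedly invertible. Completing the square gives

$$
\begin{aligned}
&\langle (x,u),R(x,u)\rangle+\langle Ax+Bu,P(Ax+Bu)\rangle\\
&\qquad=\langle x,\Omega x\rangle+\langle u-\Psi x,(R^{UU}+B^*PB)(u-\Psi x)\rangle .
\end{aligned}\tag{1}
$$

In particular, $\Omega$ is PSD.

### B. Organization

Section II states the problem, and Section III reduces it to a dynamic program. Section IV describes the optimal strategies and their computation. Sections V–VII contain a discussion, an example and the conclusion. Proofs are in the Appendices.

## II. System Model and Problem Formulation

Each node $n\in\overline{\mathcal N}$ has a state $X^n_t$, possibly of dimension zero, and a controller with action $U^n_t$. The stacked state and action have dimensions $d$ and $d_U$, and

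$$X_{t+1}=AX_t+BU_t+W_t,\qquad t=0,\dots,T-1.$$

Put $\mu=\mathbb E X_0$, $\xi_0=X_0-\mu$ and $\xi_s=W_{s-1}$ for $s\ge1$.

**(A1)** The vectors $\xi_0,\dots,\xi_T$ are independent, with zero means and finite covariances $\Sigma_0,\dots,\Sigma_T$.

The blocks $\xi^0_s,\dots,\xi^N_s$ may have any joint law.

*Communication model.* Time step $t$ has four stages: finitely many *early* communication rounds, the measurement of $X^n_t$ by controller $n$, finitely many *late* rounds, and the choice of actions. In each round, a controller sends a packet on each of its outgoing links, and the working links deliver their packets. A packet is any real vector that is a Borel function of what its sender knows. Let $L_t$ list the working links in all rounds of step $t$.

**(A2)** The variables $L_0,\dots,L_T$ are independent of one another and of the disturbances. Every controller knows $L_{0:t}$ when it acts at time $t$.

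Failures within a step may be dependent. Set $E^{nm}_t=1$ if $n=m$ or if a message can be relayed from $m$ to $n$ during the early rounds of step $t$, and set $E^{nm}_t=0$ otherwise. Define $\Lambda_t$ in the same way for the late rounds, and let $\Gamma_t=\Lambda_tE_t$.

**(A3)** If $A^{nm}\ne0$ or $B^{nm}\neq0$, then $E_t^{nm}=1$ for all $t$ and all link states.

*Information structure and cost.* Whatever the packets contain, the knowledge of controller $n$ when it acts is a function of

$$H^n_t=\big(L_{0:t},\ \{X^m_t:\Lambda^{nm}_t=1\},\ \{H^m_{t-1}:\Gamma^{nm}_t=1\}\big),$$

where $H^m_{-1}$ is empty. Forwarding everything makes $H^n_t$ available. Optimizing over packets and actions therefore amounts to optimizing over Borel maps $U^n_t=g^n_t(H^n_t)$. The cost is

$$J(g)=\mathbb E\sum_{t=0}^T\operatorname{vec}(X_t,U_t)^\top R_t\operatorname{vec}(X_t,U_t),$$

where $R_t$ is PSD and $R_t^{UU}$ is positive definite.

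**Problem 1.** Find $J^*=\inf_gJ(g)$ and a strategy profile that attains it.

By induction on $t$, the cost is finite exactly when all actions are square-integrable. We consider only such profiles.

*The star network.* The system of [1] is the following special case. Node $0$ is the remote controller and has no state, and

$$X^n_{t+1}=A^{nn}X^n_t+B^{nn}U^n_t+B^{n0}U^0_t+W^n_t,\qquad n\in\mathcal N .$$

There is one early round on the downlinks. The late rounds are an uplink round followed by a downlink round. Downlinks never fail, and uplink $n$ fails with probability $p^n$, independently across links and time. Assumptions (A2) and (A3) hold because of the downlinks. Every strategy allowed in [1] is allowed in Problem 1.

## III. Equivalent Problem and Dynamic Program

We first identify which disturbances each controller knows. Define the *patterns*

$$M_{s,s}=\Lambda_s,\qquad M_{t+1,s}=\Gamma_{t+1}M_{t,s}\quad(t\ge s).$$

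**Lemma 1.** For every strategy profile and every value of $L_{0:t}$, the information $H^n_t$ and the list $I^n_t=(\xi^m_s:s\le t,\ M^{nm}_{t,s}=1)$ are Borel functions of each other. Every process in which $U_t^n$ is a Borel function of $(L_{0:t},I^n_t)$ is generated by some profile.

*Proof.* See Appendix A.

### A. Equivalent Centralized Problem

Let $\mathcal H_s$ be the Hilbert space of zero-mean, square-integrable real functions of $\xi_s$. Its elements can be chosen without knowing the realization of $\xi_s$. Let $\Pi^S=\mathbb E[\,\cdot\,|\,\xi_s^S]$, which is an orthogonal projection on $\mathcal H_s$. Matrices and projections act on vectors of such functions in the natural way. For a pattern $M$, define the closed subspace

$$\mathcal U_s(M)=\{u\in\mathcal H_s^{d_U}:\ \Pi^{M(n)}u^n=u^n\text{ for all }n\}.$$

**Problem 2** (response to $\xi_s$)**.** For $t=s,\dots,T$, choose $u_{t,s}\in\mathcal U_s(M_{t,s})$ as a function of $L_{0:t}$ to minimize

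$$J_s=\mathbb E\sum_{t=s}^T\langle(x_{t,s},u_{t,s}),R_t(x_{t,s},u_{t,s})\rangle,$$

where $x_{s,s}=\xi_s$ and $x_{t+1,s}=Ax_{t,s}+Bu_{t,s}$. Here the inner product averages over $\xi_s$, and the outer expectation averages over the links.

The mean is handled by the centralized recursion

$$P_{T+1}=0,\qquad P_t=\Omega(P_{t+1},A,B,R_t),\qquad K_t=\Psi(P_{t+1},A,B,R_t).$$

Let $\bar x_0=\mu$, $\bar u_t=K_t\bar x_t$ and $\bar x_{t+1}=A\bar x_t+B\bar u_t$.

**Lemma 2.** For any feasible responses in Problem 2, the actions

$$U_t=\bar u_t+\sum_{s=0}^tu_{t,s}(\xi_s)\tag{2}$$

are feasible in Problem 1 and have cost $\mu^\top P_0\mu+\sum_sJ_s$. Every strategy profile costs at least as much as some profile of this form. Optimal actions are unique almost surely.

*Proof.* See Appendix B.

### B. Dynamic Program for Problem 2

Fix $s$. Let $B_M$ be the restriction of $B$ to $\mathcal U_s(M)$. Let $R^M_t$ be the operator of the quadratic form $R_t$ restricted to $\mathcal H_s^d\times\mathcal U_s(M)$. Starting from $\bar{\mathcal P}_{T+1}(M)=0$, define

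$$
\begin{aligned}
\mathcal P_t(M)&=\Omega\big(\bar{\mathcal P}_{t+1}(M),A,B_M,R^M_t\big),\\
\mathcal K_t(M)&=\Psi\big(\bar{\mathcal P}_{t+1}(M),A,B_M,R^M_t\big),\\
\bar{\mathcal P}_{t}(M)&=\mathbb E\big[\mathcal P_t(\Gamma_tM)\big].
\end{aligned}\tag{3}
$$

These operators depend on $s$ only through the law of $\xi_s$.

**Theorem 1.** Under (A1)–(A3), the operators in (3) are well defined and bounded. The optimal actions in Problem 1 are given by (2) with

$$u_{t,s}=\mathcal K_t(M_{t,s})\,x_{t,s},$$

and the optimal cost is

$$J^*=\mu^\top P_0\mu+\sum_{s=0}^T\mathbb E\langle\xi_s,\mathcal P_s(\Lambda_s)\xi_s\rangle .$$

*Proof.* See Appendix C.

## IV. Optimal Control Strategies

### A. When linear strategies are optimal

Call a strategy *linear* if, for each value of the link states, its actions are affine in the disturbances. Say that a zero-mean law has *linear regressions* if $\mathbb E[\xi\,|\,\xi^S]$ is a linear function of $\xi^S$ for every set of nodes $S$. This holds for independent blocks with arbitrary laws. It also holds for Gaussian and other elliptical laws with any covariance [20].

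**Theorem 2.** Assume (A1)–(A3).

1. If every $\xi_s$ has linear regressions, then the optimal strategy is linear and depends on the laws only through $\mu$ and $\Sigma_{0:T}$. Recursion (3) reduces to a recursion for matrices $\mathcal P_t(M)$ of order at most $d^2$.
2. If also $\Sigma_1=\dots=\Sigma_T$, then this strategy can be implemented by linear updates, with packets and memories of $O(N^2d^3+d_U)$ real numbers. Each controller also keeps the precomputed coefficients and a list of $O(N^2)$ patterns.
3. If a law does not have linear regressions, then there is an instance with $T=0$ and this law for $\xi_0$ in which no linear strategy is optimal. If node $0$ has no state, the instance can be taken to be a star network.

*Proof.* See Appendix D.

### B. Explicit strategies for the star network

Consider the star network, and assume linear regressions. Let $D_{t,s}\subseteq\mathcal N$ be the set of plants whose uplinks failed at all times $s,\dots,t$, with $D_{s-1,s}=\mathcal N$. By Lemma 1, all controllers know $\xi^m_s$ for $m\notin D_{t,s}$. Controller $n$ knows $\xi_s^n$ in addition.

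For $D\subseteq\mathcal N$, write

$$Z_D\xi_s=\mathbb E[\xi_s\,|\,\xi_s^{\mathcal N\setminus D}],\qquad e_D=\xi_s-Z_D\xi_s,\qquad \Xi_D=\operatorname{cov}(e_D),$$

where the matrix $Z_D$ has zero block columns in $D$. These objects, and the cluster matrices below, are computed from $\Sigma_s$. We suppress their index $s$.

A graph $\mathcal G$ on $\mathcal N$ is a *dependency graph* if, for all $s$ and $D$, we have $\Xi_D^{nm}=0$ whenever $n$ and $m$ lie in different components of the subgraph induced on $D$. A *cluster* is a nonempty connected set of $\mathcal G$.

The complete graph is always a dependency graph. For independent blocks, so is the graph without edges. If the $\Sigma_s$ are invertible, one may join $n$ and $m$ whenever $(\Sigma_s^{-1})^{nm}\neq0$ for some $s$. Indeed, the $D\times D$ part of $\Xi_D$ is the inverse of the $D\times D$ part of $\Sigma_s^{-1}$.

For a cluster $C$ and a block matrix $Q$, define

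$$[Q]_C=\big[\Xi_C^{nm}\otimes Q^{nm}\big]_{n,m\in C}.$$

Define $[R_t]_C$ by applying this operation to each of $R^{XX}_t,R^{XU}_t,R^{UX}_t,R^{UU}_t$, omitting the blocks of $U^0$. Let

$$A_C=\operatorname{diag}(I\otimes A^{nn})_{n\in C},\qquad B_C=\operatorname{diag}(I\otimes B^{nn})_{n\in C},$$

where the $n$th identity has the dimension of $X^n_t$. For a cluster $C'\subseteq D$, let

$$w(D,C')=\prod_{n\in C'}p^n\prod_{\substack{m\in D\setminus C'\\ m\text{ adjacent to }C'}}(1-p^m).$$

This is the probability that $C'$ is a component of the set of plants in $D$ whose next transmission fails. Starting from $\tilde P^C_{T+1}=0$, define

$$
\begin{aligned}
\bar P^C_{t+1}&=[P_{t+1}]_C+\sum_{\text{clusters }C'\subseteq C}w(C,C')\big(\tilde P^{C'}_{t+1}-[P_{t+1}]_{C'}\big),\\
\tilde P^C_t&=\Omega\big(\bar P^C_{t+1},A_C,B_C,[R_t]_C\big),\\
\tilde K^C_t&=\Psi\big(\bar P^C_{t+1},A_C,B_C,[R_t]_C\big).
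\end{aligned}\tag{4}
$$

Matrices indexed by $C'$ are padded with zeros in the sum.

The gains $\tilde K^C_t$ act on coefficient matrices $F^n_{t,s}$ and produce matrices $G^n_{t,s}$. Write $\mathbf f^C_{t,s}$ and $\mathbf g^C_{t,s}$ for the stacks of $\operatorname{vec}F^n_{t,s}$ and $\operatorname{vec}G^n_{t,s}$ over $n\in C$. Set $F^n_{s,s}=I$ and

$$
\begin{aligned}
\mathbf g^C_{t,s}&=\tilde K^C_t\,\mathbf f^C_{t,s}\quad\text{for each component }C\text{ of }D_{t,s},\\
F^n_{t+1,s}&=A^{nn}F^n_{t,s}+B^{nn}G^n_{t,s},
\end{aligned}\tag{5}
$$

with $G^n_{t,s}=0$ for $n\notin D_{t,s}$. Let $F_{t,s}=\operatorname{diag}(F^n_{t,s})_{n\in\mathcal N}$. These matrices depend only on the link states, so all controllers know them.

**Theorem 3.** Consider the star network under (A1), with linear regressions and any dependency graph. The optimal actions in Problem 1 are

$$U_t=K_t\hat X_t+\operatorname{vec}(0,\tilde U^1_t,\dots,\tilde U^N_t),\qquad \tilde U^n_t=\sum_{s=0}^tG^n_{t,s}\,(\xi_s-Z_{D_{t,s}}\xi_s)^n.\tag{6}$$

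The common estimate $\hat X_t=\mathbb E[X_t\,|\,H^0_t]$ satisfies

$$\hat X_t=(A+BK_{t-1})\hat X_{t-1}+\sum_{s=0}^tF_{t,s}\big(Z_{D_{t,s}}-Z_{D_{t-1,s}}\big)\xi_s,\tag{7}$$

with the first term replaced by $\mu$ at $t=0$. If $\iota_C$ is the stack of $\operatorname{vec}I$ over $n\in C$, then

$$J^*=\mu^\top P_0\mu+\sum_{s=0}^T\Big\{\operatorname{tr}(P_s\Sigma_s)+\sum_{\text{clusters }C}w(\mathcal N,C)\,\iota_C^\top\big(\tilde P^C_s-[P_s]_C\big)\iota_C\Big\}.\tag{8}$$

If $\Sigma_1=\dots=\Sigma_T$, the implementation in Theorem 2(2) can be built from these gains.

*Proof.* See Appendix E.

### C. Computation of the strategies

**Theorem 4.** Consider the star network under (A1), with linear regressions.

1. If a given dependency graph has $\nu$ clusters, then all gains in Theorem 3 can be computed in $\nu^2\operatorname{poly}(N,T,d,d_U)$ arithmetic operations.
2. Let $\Delta_s$ be the block-diagonal part of $\Sigma_s$. Suppose that $\Sigma_s\succ0$ and $a\Delta_s\preceq\Sigma_s\preceq b\Delta_s$ for all $s$, with given $a,b>0$. Let $\kappa=b/a$, $0<\varepsilon<1$ and $k=\lceil\kappa\ln(\kappa/\varepsilon)\rceil$. Then a linear strategy with cost at most $(1+\varepsilon)J^*$ can be computed in $(N(T+2))^{O(k)}\operatorname{poly}(d,d_U)$ arithmetic operations.
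3. Without restrictions on the graph or on $\kappa$, computing an optimal gain to polynomially many bits is #P-hard. This holds even for scalar plants, $T=1$, $p^n=1/2$, and Gaussian disturbances with a rational positive definite covariance.

*Proof.* See Appendix F.

### D. Special cases

*1) Independent disturbances in the star network.* Take $\mathcal G$ without edges. The clusters are the singletons, and $w(\{n\},\{n\})=p^n$. Induction in (4) gives $\tilde P_t^{\{n\}}=\Sigma_s^{nn}\otimes\tilde P^{nn}_t$, where

$$\tilde P_t^{nn}=\Omega\big((1-p^n)P^{nn}_{t+1}+p^n\tilde P^{nn}_{t+1},\,A^{nn},B^{nn},R^{n}_t\big)$$

and $R^n_t$ is the submatrix of $R_t$ for $(X^n,U^n)$. Let $\tilde K^{nn}_t$ be the corresponding value of $\Psi$. Then $G^n_{t,s}e^n_{D_{t,s}}=\tilde K^{nn}_tF^n_{t,s}e^n_{D_{t,s}}$ almost surely, so

$$\tilde U^n_t=\tilde K^{nn}_t(X^n_t-\hat X^n_t).$$

The estimate $\hat X^n_t$ equals $X^n_t$ when uplink $n$ works, and it equals the one-step prediction otherwise. This is the solution of [1]. It follows also that no other packet design can improve on that solution.

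*2) Gauss–Markov chains.* Suppose that each $\xi_s$ is a nondegenerate Gaussian Markov chain in the plant index. Then $\Sigma_s^{-1}$ is block tridiagonal, and the clusters are the $N(N+1)/2$ intervals. Theorem 4(1) gives an exact polynomial algorithm, although every pair of disturbances may be correlated and $R_t$ may be dense.

*3) Independent disturbances in a general network.* On the span of the coordinates of $\xi^m_s$, the projection $\Pi^{M(n)}$ is the identity if $M^{nm}=1$ and zero otherwise. Thus (3) splits over $m$ and depends only on the informed set $S=\{n:M^{nm}=1\}$. It becomes the $d\times d$ recursion

$$P_t(S)=\Omega\big(\mathbb E[P_{t+1}(\Gamma_{t+1}S)],A,B_S,R^S_t\big).$$

Here $\Gamma_{t+1}S$ is the set reached from $S$ in step $t+1$, and $B_S,R_t^S$ retain only the actions of nodes in $S$. The gains do not depend on the disturbance law. With deterministic links, this is the information-graph recursion of [10].

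## V. Discussion

### A. Structure of Optimal Controllers

The argument of [1] uses the conditional independence of the plant states given the common information. Dependent disturbances destroy this property. Lemma 2 uses independence over time instead, and it shows that nonlinear combinations of disturbances from different times are useless.

Nonlinear functions of a single $\xi_s$ can be useful, even for uncorrelated blocks. For example, if $\xi^2$ is standard normal and $\xi^1=(\xi^2)^2-1$, a packet from plant 2 reveals $\xi^1$ exactly.

In Theorem 3, the remote controller still applies the centralized gain to its estimate. The other two parts of the solution change. A delivered packet revises the estimates of plants whose own packets were lost, and a local gain depends on which other uplinks have been failing.

### B. Role of the Assumptions

Assumption (A3) prevents the plants from carrying information that the network does not carry. Lemma 1 can fail without it. Commonly known link states are automatic in the star network, but (A2) is a real restriction in other networks. For general laws, (3) may be infinite-dimensional, and we claim no bound on memory. For general networks, the number of patterns may be exponential.

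## VI. Example

Take a star network with two scalar plants and $T=1$. Let $A^{11}=B^{11}=1$, with all other blocks zero, and let $p^1=1$ and $p^2=1/2$. The vectors $X_0$ and $W_0$ are centered Gaussian, with unit variances and correlation $\rho$. Write $r=\rho^2$. The cost is

$$\mathbb E\big[\|U_0\|^2+(U^0_1-X^1_1)^2+(U^1_1)^2+(U^2_1)^2\big].$$

Here $P_t=0$. Apply Theorem 3 with the complete graph. If uplink 2 works at time 0, then $G^1_{0,0}=-1/2$. If it fails, $G^1_{0,0}$ minimizes $G^2+(1-r/2)(1+G)^2$ and equals $-(2-r)/(4-r)$. Therefore

$$J^*=1-\frac r2+\frac{1-r}4+\frac{2-r}{2(4-r)}.$$

The strategy of [1], which is designed for independent disturbances, costs $3/2$ for every $r$. In contrast, $J^*$ decreases to $2/3$ at $r=1$.

Now restrict each uplink packet to the current state, as in [1]. If uplink 2 fails at time 0, its next packet is $X^2_1=W^2_0$, so the remote controller learns nothing about $X_0$. On this event, any strategy costs at least

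$$\operatorname{var}(U^1_0)+\operatorname{var}(X^1_0+U^1_0)+1-\frac r2\ \ge\ \frac12+1-\frac r2 .$$

The total cost then exceeds $J^*$ by at least $r/(4(4-r))$. Thus, for every $\rho\ne0$, optimal performance requires packets that contain more than the current state.

## VII. Conclusion

Under (A1)–(A3), the finite-horizon problem of local and remote control can be solved exactly without independence between plants and without a star topology. The optimal strategies are linear for all systems and costs precisely when the disturbances have linear regressions. In that case, for the star network, the per-plant recursions of [1] become one recursion per cluster. Noisy measurements, temporally correlated disturbances and privately known link states are not covered here.

## Appendix A: Proof of Lemma 1

Fix the link states. The claim holds at $t=0$ because $\xi^m_0=X^m_0-\mu^m$.

Suppose it holds at $t-1$. Then the collection $\{H^k_{t-1}:\Gamma_t^{nk}=1\}$ is equivalent to

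$$\big(\xi^m_s:\ s<t,\ (\Gamma_tM_{t-1,s})^{nm}=1\big),$$

which is the part of $I^n_t$ with $s<t$. Now let $\Lambda^{nm}_t=1$. We have

$$X^m_t-\xi^m_t=\sum_k\big(A^{mk}X^k_{t-1}+B^{mk}U^k_{t-1}\big).$$

By (A3), every $k$ with a nonzero coefficient satisfies $E_t^{mk}=1$, and hence $\Gamma^{nk}_t=1$. Both $X^k_{t-1}$ and $U^k_{t-1}$ are functions of $H^k_{t-1}$. Given the collection above, $X^m_t$ and $\xi^m_t$ therefore determine each other. This completes the induction.

The map from $H^n_t$ to $I^n_t$ involves only strategies used before time $t$. A prescribed function of $(L_{0:t},I^n_t)$ can thus be written as $g^n_t(H^n_t)$, successively in $t$. ∎

## Appendix B: Proof of Lemma 2

Take any profile and condition on a value of $L_{0:T}$. By (A2), this does not change the law of the disturbances. The vector $Y_t=\operatorname{vec}(X_t,U_t)$ is then a square-integrable function of $\xi_{0:t}$, and this function depends only on $L_{0:t}$. Define

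$$y_t=\mathbb EY_t,\qquad y_{t,s}=\operatorname{vec}(x_{t,s},u_{t,s})=\mathbb E[Y_t\,|\,\xi_s]-y_t .$$

By (A1), the constants and the spaces $\mathcal H_0,\dots,\mathcal H_T$ are mutually orthogonal, and $y_{t,s}=0$ for $s>t$. Bessel's inequality, applied to each coordinate of $R_t^{1/2}Y_t$, gives

$$\mathbb E[Y_t^\top R_tY_t]\ge y_t^\top R_ty_t+\sum_{s\le t}\langle y_{t,s},R_ty_{t,s}\rangle.\tag{9}$$

Projecting the dynamics onto $\mathcal H_s$ gives $x_{s,s}=\xi_s$ and $x_{t+1,s}=Ax_{t,s}+Bu_{t,s}$. By Lemma 1, $U^n_t$ depends on $\xi_s$ only through $\xi_s^{M_{t,s}(n)}$. Averaging over the other disturbances, which are independent of $\xi_s$, preserves this property. Thus $u_{t,s}\in\mathcal U_s(M_{t,s})$, and these projections are feasible in Problem 2.

The means $y_t$ obey the noiseless dynamics from $\mu$. By (1), their total cost is at least $\mu^\top P_0\mu$. Summing (9) and averaging over the links gives

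$$J\ge\mu^\top P_0\mu+\sum_sJ_s.$$

Conversely, (2) is feasible by Lemma 1. It produces $X_t=\bar x_t+\sum_{s\le t}x_{t,s}(\xi_s)$, and both inequalities above are then equalities.

Finally, by Lemma 1 the feasible action processes form a linear space, on which $J$ is quadratic. Its homogeneous part is the cost with zero initial state and zero disturbances. For a nonzero action process, the state vanishes at the first time that the action is nonzero, so the cost at that time is positive. Hence $J$ is strictly convex and has at most one minimizer. ∎

## Appendix C: Proof of Theorem 1

The $UU$ block of $R^M_t$ is bounded below by $\lambda_{\min}(R^{UU}_t)>0$. Backward induction with (1) shows that all operators in (3) are bounded and that each $\mathcal P_t(M)$ is PSD.

Fix $s$ and any feasible response. Let $V_t=\langle x_{t,s},\mathcal P_t(M_{t,s})x_{t,s}\rangle$ and $V_{T+1}=0$. The element $x_{t+1,s}$ is a function of $L_{0:t}$, and $\Gamma_{t+1}$ is independent of $L_{0:t}$. Therefore

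$$\mathbb E[V_{t+1}\,|\,L_{0:t}]=\langle x_{t+1,s},\bar{\mathcal P}_{t+1}(M_{t,s})x_{t+1,s}\rangle .$$

By (1), the stage cost plus this quantity is at least $V_t$, with equality when $u_{t,s}=\mathcal K_t(M_{t,s})x_{t,s}$. This choice is feasible, since $\mathcal K_t(M)$ takes values in $\mathcal U_s(M)$. Summing over $t$ gives $\min J_s=\mathbb EV_s$, and Lemma 2 finishes the proof.

The link states take finitely many values, so only finitely many functions $u_{t,s}$ occur. We may choose a Borel version of each. ∎

## Appendix D: Proof of Theorem 2

**Part 1.** Let $\mathcal L\subseteq\mathcal H_s$ be the span of the coordinates of $\xi_s$, and let $\Pi_{\mathcal L}$ be the orthogonal projection onto it. By assumption, each $\Pi^S$ maps $\mathcal L$ into itself. Since $\Pi^S$ is self-adjoint, it commutes with $\Pi_{\mathcal L}$.

It follows that $\Pi_{\mathcal L}$ preserves $\mathcal U_s(M)$ and commutes with $A$, $B_M$, $R^M_t$ and their adjoints. By backward induction, it commutes with $\mathcal P_t(M)$ and $\mathcal K_t(M)$. Because $x_{s,s}\in\mathcal L^d$, all coordinates of the optimal responses stay in $\mathcal L$.

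On $\mathcal L$, the inner product and the projections $\Pi^S$ are determined by $\Sigma_s$, the latter being least-squares regressions. Finally, $\dim\mathcal L^d\le d^2$.

**Part 2.** Use the same basis of $\mathcal L$ for all $s\ge1$, and let $z_{t,s}$ be the coordinate vector of $x_{t,s}$. It has $O(d^2)$ entries and the following properties.

- (i) The initial vector $z_{s,s}$ is determined by $L_s$. Here it is constant.
- (ii) We have $z_{t+1,s}=\Phi_t(M_{t,s},L_{t+1})z_{t,s}$, for a matrix function $\Phi_t$ that does not depend on $s$.
- (iii) The vector $u^n_{t,s}(\xi_s)$ is bilinear in $z_{t,s}$ and $\xi_s^{M_{t,s}(n)}$, with coefficients determined by $t$, $n$ and $M_{t,s}$.

Define the *records*

$$\Upsilon^m_t(M)=\sum_{1\le s\le t:\ M_{t,s}=M}z_{t,s}(\xi^m_s)^\top .$$

By (iii), the terms with $s\ge1$ in the $n$th block of (2) sum to a linear function of the records with $M^{nm}=1$. By (ii),

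$$
\begin{aligned}
\Upsilon^m_{t+1}(M')={}&\sum_{M:\ \Gamma_{t+1}M=M'}\Phi_t(M,L_{t+1})\Upsilon^m_t(M)\\
&+\mathbf 1_{\{\Lambda_{t+1}=M'\}}\,z_{t+1,t+1}(\xi^m_{t+1})^\top.
\end{aligned}\tag{10}
$$

Suppose that after step $t$, each node $k$ holds all records with $M^{km}=1$. In step $t+1$, the nodes forward all time-$t$ records that they hold or receive. In the early rounds they also relay the pairs $(X^k_t,U^k_t)$. By (A3), node $m$ can then compute $\xi^m_{t+1}$ from its measurement, and this vector is relayed in the late rounds.

Let $M'^{nm}=1$. For each $M$ in the sum in (10), some $k$ satisfies $\Gamma_{t+1}^{nk}=M^{km}=1$, so node $n$ receives $\Upsilon^m_t(M)$. If the last term is present, node $n$ also receives $\xi^m_{t+1}$. It can therefore evaluate (10), which closes the induction. The disturbance $\xi_0$ is handled by one separate set of records.

It remains to count. Since $E_{s+1}$ and $\Lambda_s$ have unit diagonals,

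$$M_{s+1,s}=\Lambda_{s+1}E_{s+1}\Lambda_s\ge\Lambda_{s+1}=M_{s+1,s+1}$$

entrywise. Boolean multiplication preserves this order, so $M_{t,0}\ge M_{t,1}\ge\dots\ge M_{t,t}$. At most $N(N+1)+1$ distinct patterns occur at any time, and their list can be updated from $L_{t+1}$. The records of each pattern contain $O(d^3)$ numbers in total.

**Part 3.** Suppose that $\mathbb E[\xi_0\,|\,\xi_0^S]$ is not linear. It has mean zero, so it is not affine either, and $S\ne\emptyset$. Choose $n\in S$, and let the late links deliver exactly $\xi_0^S$ to node $n$. Take $T=0$, $\mu=0$, $A=0$, $B=0$ and the cost

$$\|U^n_0-X_0\|^2+\sum_{m\ne n}\|U^m_0\|^2.$$

The unique optimal action of node $n$ is $\mathbb E[\xi_0\,|\,\xi_0^S]$.

If node $0$ has no state, use instead $n=0$ and the star network with all $p^m=1/2$. The same action is then required on an event of positive probability. ∎

## Appendix E: Proof of Theorem 3

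Fix $s$ and omit it from the notation. By Theorem 2(1), it suffices to solve Problem 2 over linear responses.

**Step 1: Residuals split over components.** Let $C$ be a component of $D$. The vector $e^C_D$ is orthogonal to $\xi^{\mathcal N\setminus D}$. By the definition of $\mathcal G$, it is also orthogonal to $e_D^{D\setminus C}$, and hence to all of $\xi^{\mathcal N\setminus C}$. Since $\xi^C-e^C_D$ is linear in $\xi^{\mathcal N\setminus C}$, it follows that $e_D^C=e_C^C$. Thus $e_D=\sum_Ce_C$, where the sum runs over the components of $D$ and its terms are uncorrelated.

We also have

$$\mathbb E\big[(F^ne_C^n)^\top Q^{nm}G^me^m_C\big]=(\operatorname{vec}F^n)^\top(\Xi_C^{nm}\otimes Q^{nm})\operatorname{vec}G^m.$$

Consequently, for block-diagonal $F$ and $G$,

$$\langle Fe_D,QGe_D\rangle=\sum_{C\text{ component of }D}(\mathbf f^C)^\top[Q]_C\,\mathbf g^C.\tag{11}$$

In particular, $[R_t]_C$ is PSD.

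**Step 2: Coordinates.** Write $D=D_t$. The feasible linear actions at time $t$ are exactly

$$u=\hat u+\operatorname{vec}(0,Ge_D),$$

where $\hat u$ is any linear function of $\xi^{\mathcal N\setminus D}$ and $G$ is any block-diagonal matrix. Indeed, $u^0$ is linear in $\xi^{\mathcal N\setminus D}$, while $u^n$ is linear in $\xi^{\mathcal N\setminus D}$ and $\xi^n$.

We claim that $x_t=\hat x+Fe_D$, with $\hat x$ linear in $\xi^{\mathcal N\setminus D}$ and $F$ block diagonal. At $t=s$, this holds with $\hat x=Z_D\xi$ and $F=I$. Assume it at time $t$, and put

$$y=A\hat x+B\hat u,\qquad F_+^n=A^{nn}F^n+B^{nn}G^n,\qquad D'=D_{t+1}\subseteq D.$$

Then

$$x_{t+1}=\hat x_++F_+e_{D'},\qquad \hat x_+=y+F_+(e_D-e_{D'}).\tag{12}$$

The vector $e_D-e_{D'}=(Z_{D'}-Z_D)\xi$ is linear in $\xi^{\mathcal N\setminus D'}$, which proves the claim. This vector is orthogonal to both $\xi^{\mathcal N\setminus D}$ and $e_{D'}$.

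**Step 3: The value function.** We show by backward induction that the matrices $\tilde P^C_t$ are PSD and that the optimal cost-to-go is

$$V_t(D,\hat x,F)=\langle\hat x,P_t\hat x\rangle+\sum_{C\text{ component of }D}(\mathbf f^C)^\top\tilde P^C_t\,\mathbf f^C .$$

Both statements hold at $T+1$. The orthogonality in Step 2 gives

$$\langle\hat x_+,P_{t+1}\hat x_+\rangle=\langle y,P_{t+1}y\rangle+\langle F_+e_D,P_{t+1}F_+e_D\rangle-\langle F_+e_{D'},P_{t+1}F_+e_{D'}\rangle .$$

Apply (11) to the last two terms. Each component $C'$ of $D'$ lies in one component $C$ of $D$. A given cluster $C'\subseteq C$ is a component of $D'$ with probability $w(C,C')$. Averaging over $D'$ and using (4), we obtain

$$\mathbb E\,V_{t+1}(D',\hat x_+,F_+)=\langle y,P_{t+1}y\rangle+\sum_C(\mathbf f_+^C)^\top\bar P^C_{t+1}\mathbf f^C_+.\tag{13}$$

The left side is nonnegative for every $F_+$. Taking $D=C$ and $y=0$ shows that $\bar P^C_{t+1}$ is PSD.

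By orthogonality and (11), the stage cost is

$$\langle(\hat x,\hat u),R_t(\hat x,\hat u)\rangle+\sum_C\operatorname{vec}(\mathbf f^C,\mathbf g^C)^\top[R_t]_C\operatorname{vec}(\mathbf f^C,\mathbf g^C).\tag{14}$$

Moreover, $\mathbf f^C_+=A_C\mathbf f^C+B_C\mathbf g^C$. The sum of (13) and (14) thus separates into one term in $\hat u$ and one term in each $\mathbf g^C$. By (1), it is minimized by

$$\hat u=K_t\hat x,\qquad \mathbf g^C=\tilde K^C_t\mathbf f^C.$$

These choices are feasible, the minimum is $V_t$, and $\tilde P^C_t$ is PSD. The induction is complete.

**Step 4: Summation over $s$.** Put $\hat X_t=\bar x_t+\sum_{s\le t}\hat x_{t,s}(\xi_s)$. Then (2) becomes (6), and (12) becomes (7). Also,

$$X_t-\hat X_t=\sum_{s\le t}F_{t,s}e_{D_{t,s}}.$$

By Lemma 1, this has conditional mean zero given $H^0_t$, and $\hat X_t$ is a function of $H^0_t$. Hence $\hat X_t=\mathbb E[X_t\,|\,H^0_t]$.

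For $D=D_{s,s}$, we have

$$\langle Z_D\xi,P_sZ_D\xi\rangle=\operatorname{tr}(P_s\Sigma_s)-\langle e_D,P_se_D\rangle.$$

Averaging $V_s(D,Z_D\xi,I)$ over $D$ and using (11) and Lemma 2 gives (8).

Finally, let $z_{t,s}$ list the entries of $F_{t,s}$ and of the coefficient matrix of $\hat x_{t,s}$. When $\Sigma_1=\dots=\Sigma_T$, equations (5) and (12) give properties (i)–(iii) of Appendix D. The implementation given there therefore applies. ∎

## Appendix F: Proof of Theorem 4

**Part 1.** For each $s$ and $t$, recursion (4) has $\nu$ equations. Each contains at most $\nu$ summands and involves matrices of polynomial size.

**Part 2.** Fix $s$, and write $\Sigma=\Sigma_s$ and $\Delta=\Delta_s$. Let $\tau^m$ be the first time $t\ge s$ at which uplink $m$ works, or $T+1$ if there is none.

A linear response has the form $\operatorname{vec}(x_{t,s},u_{t,s})=Y_t\xi_s$, where the matrix $Y_t$ depends on $L_{0:t}$. The constraints are the dynamics, the initial condition, and the vanishing of the coefficient of $\xi^m_s$ in $u^n_{t,s}$ when $n\ne m$ and $t<\tau^m$. They act separately on the block columns of $Y$. The feasible set is therefore

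$$Y^{\mathrm{ol}}+\mathcal V,\qquad \mathcal V=\bigoplus_{m\in\mathcal N}\mathcal V^m,$$

where $Y^{\mathrm{ol}}$ is the deterministic zero-input response and $\mathcal V^m$ is a linear space supported on block column $m$.

On adapted matrix processes, define

$$(Y,Y')=\mathbb E\sum_{t=s}^T\operatorname{tr}(Y_t^\top R_tY_t'\Delta).$$

This form is PSD. It is positive definite on $\mathcal V$, by the last paragraph of Appendix B. The spaces $\mathcal V^m$ are mutually orthogonal, so the orthogonal projection onto $\mathcal V$ is $\mathsf P=\sum_m\mathsf P^m$, where $\mathsf P^m$ projects onto $\mathcal V^m$.

With $\Theta=\Sigma\Delta^{-1}$, we have $J_s(Y)=(Y,Y\Theta)$ and

$$a\,(Y,Y)\le J_s(Y)\le b\,(Y,Y).$$

Consider the feasible iterates

$$Y^{(0)}=Y^{\mathrm{ol}}-\mathsf PY^{\mathrm{ol}},\qquad Y^{(j+1)}=Y^{(j)}-b^{-1}\mathsf P(Y^{(j)}\Theta).$$

The optimum $Y^*$ satisfies $\mathsf P(Y^*\Theta)=0$. The map $\mathsf T:Y\mapsto\mathsf P(Y\Theta)$ is self-adjoint on $\mathcal V$, with spectrum in $[a,b]$. Each iteration multiplies the error $Y^{(j)}-Y^*$ by $I-\mathsf T/b$, and the excess cost is the quadratic form of $\mathsf T$ at this error. Since $Y^{(0)}$ minimizes $(Y,Y)$ over the feasible set,

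$$J_s(Y^{(0)})\le b\,(Y^*,Y^*)\le\kappa J_s(Y^*).$$

It follows that

$$J_s(Y^{(k)})-J_s(Y^*)\le(1-1/\kappa)^{2k}\kappa\,J_s(Y^*)\le\varepsilon J_s(Y^*).$$

It remains to compute $Y^{(k)}$. For $S\subseteq\mathcal N$, let $\mathsf E_S$ be conditional expectation given $\tau^S$. Because the link states are independent, $\mathsf E_S$ maps a function of $L_{0:t}$ to a function of $(\min(\tau^m,t+1))_{m\in S}$. It thus preserves adaptedness. It is self-adjoint for $(\cdot,\cdot)$, and it preserves $\mathcal V^m$ when $m\in S$. Hence it commutes with $\mathsf P^m$ when $m\in S$.

Consequently, if $Y$ depends only on $\tau^S$, then $\mathsf P^mY$ depends only on $\tau^{S\cup\{m\}}$. It can be found from a linearly constrained least-squares problem with at most $(T+2)^{|S|+1}$ scenarios.

By induction, $Y^{(j)}$ is a sum of at most $(N+1)^{j+1}$ terms, each depending on at most $j+1$ of the times $\tau^m$. This gives the stated operation count. Doing the same for every $s$ and applying Lemma 2 proves Part 2.

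**Part 3.** Valiant [21] proved that it is #P-complete to count the edge subsets of an undirected graph in which two given vertices $\alpha$ and $\beta$ are connected. Take such a graph, with $h$ vertices and $m$ edges. Let $\theta$ be the fraction of edge subsets that do not connect $\alpha$ and $\beta$, and put

$$\delta=\frac{2^{-m}}{4(h+m+1)}.$$

Use one scalar plant for each edge, and one further plant, numbered 1. Let $\varphi_\beta=0$. Take independent centered Gaussian variables $\varphi_\alpha$ of variance $1$, $\varphi_v$ of variance $1/\delta$ for each other vertex $v$, and $\eta_1,\eta_e$ of variance $\delta$. Orient the edges arbitrarily and set

$$X^1_0=\varphi_\alpha+\eta_1,\qquad X^e_0=\varphi_u-\varphi_v+\eta_e\quad\text{for }e=(u,v).$$

The covariance $\Sigma$ of $X_0$ is rational and positive definite. Let $W_0$ be an independent copy of $X_0$. Take $T=1$, $p^n=1/2$, $A=I$ and $B^{11}=1$, with all other blocks of $B$ zero. The cost is

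$$\mathbb E\Big[\|U_0\|^2+(U^0_1-X^1_1)^2+\sum_{n\in\mathcal N}(U^n_1)^2\Big].$$

Apply Theorem 3 with the complete graph. We have $P_1=0$, and the quadratic form of $\tilde P_1^C$ is $\Xi_C^{11}(F^1)^2$. The form of $\bar P^{\mathcal N}_1$ is therefore $\lambda(F^1)^2$, where $\lambda$ is the average of $\Xi^{11}_D$ over all $D\subseteq\mathcal N$.

If all uplinks fail at time 0, the unique optimal action is $U^1_0=GX^1_0$, where $G$ minimizes $(1+\delta)G^2+\lambda(1+G)^2$. Since $0\le\lambda\le1+\delta$,

$$G=-\frac{\lambda}{1+\delta+\lambda}\in[-\tfrac12,0],\qquad \lambda=-\frac{(1+\delta)G}{1+G}.\tag{15}$$

We have $\Xi^{11}_D=0$ when $1\notin D$. Hence

$$2\lambda=\delta+\mathbb E_S\operatorname{var}(\varphi_\alpha\,|\,X_0^S),$$

where $S$ is a uniformly random set of edges. There are two cases.

- If $S$ connects $\alpha$ and $\beta$, a signed sum of observations along a path equals $\varphi_\alpha$ plus noise of variance at most $m\delta$. The conditional variance lies in $[0,m\delta]$.
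- Otherwise, let $C$ be the component of $\alpha$. The vector $X_0^S$ is a function of the $\eta_e$, the $\varphi_v$ with $v\notin C$, and the differences $\varphi_v-\varphi_\alpha$ with $v\in C$. Given all of these, $\varphi_\alpha$ has variance $1/(1+(|C|-1)\delta)$. The conditional variance given $X^S_0$ therefore lies in $[1-h\delta,1]$.

Thus $|2\lambda-\theta|\le(h+m+1)\delta=2^{-m}/4$. The number $\theta$ is a multiple of $2^{-m}$, and the map from $G$ to $\lambda$ in (15) has derivative bounded by $8$ in absolute value on $[-\tfrac12,0]$. Therefore $m+O(1)$ bits of $G$ determine $\theta$ exactly. ∎
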